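# Multilevel Reductions for Zeroth-Order Weakly Convex Optimization: When Function Values Match Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) algorithms usually pay a factor of the dimension $d$ over their first-order counterparts. We show that this factor can be removed from the $\epsilon^{-4}$ term in weakly convex optimization. Consider an average of weakly convex, possibly non-smooth functions over a convex set, with component gradients of bounded second moment. Suppose that each component can be evaluated exactly and repeatedly near that set. Our multilevel reduction finds an $\epsilon$-stationary point of the Moreau envelope with $\tilde O(\epsilon^{-4}+d^{5/4}\epsilon^{-7/2})$ function values, compared with the known $O(d\epsilon^{-4})$. Computation between queries is not counted.

More generally, we determine the zeroth-order and first-order query complexities under a $q$-th moment bound, for every $q\in(1,\infty]$, up to logarithmic factors. The lower bounds are worst-case over the number of components and the constraint set, and they require the dimension and the normalized problem parameters to be at least polylogarithmic. In this setting, gradients always save a factor $d$ when $q\ge3$. When $q<3$ and $d$ is at most a suitable power of $1/\epsilon$, they save only logarithmic factors.

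**Keywords:** zeroth-order optimization, stagewise reduction, weak convexity, variance reduction, query complexity

## 1. Introduction

In black-box adversarial attacks and simulation-based learning, a loss is averaged over many examples and only its values can be observed. The loss is often neither convex nor smooth. The main cost is the number of component evaluations, called the *function query complexity*.

A standard model for such losses is $\sigma$-weak convexity. If the stochastic subgradients have second moment at most $G^2$ and the initial gap is $\Delta$, then $O(G^2\sigma\Delta/\epsilon^4)$ subgradients suffice to find an $\epsilon$-stationary point of the Moreau envelope (Davis and Drusvyatskiy, 2019). Finite differences turn this into $O(dG^2\sigma\Delta/\epsilon^4)$ function values. This is the best previous ZO bound we know of that does not depend on the number $n$ of components.

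Gu et al. (2021) asked whether a stagewise reduction can lower the cost of ZO algorithms. For smooth weakly convex sums, they aimed at a bound in which $n$ and $d$ are added rather than multiplied. There is an obstacle: one strongly convex stage, solved from scratch, can require $\Omega(nd)$ values (Remark 1). A non-convex problem has many stages, however, and it need not pay this price in each of them.

We show that a stage has two separate costs. One is to *find* the rare components whose gradients are currently large. The other is to *read* enough gradients to average them. Finding takes only logarithmically many values per component tested. Reading takes $O(d)$ values per component, but it can be shared among neighboring stages, even without smoothness.

**Contributions.**

1. We give a reduction, *MultiRdct*, that shares gradient information among stages at all distance scales. Under a second-moment bound, with or without constraints, it uses
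$$\tilde O\left(\frac{G^2\sigma\Delta}{\epsilon^4}+\frac{d^{5/4}G^{3/2}\sigma\Delta}{\epsilon^{7/2}}+\frac{dG^2}{\epsilon^2}\right)$$
exact function values, for $\epsilon\le\min\{G,\sqrt{\sigma\Delta}\}$.
2. We prove that all three terms are necessary for constrained problems in the worst case over $n$, once $d$, $G/\epsilon$ and $\sigma\Delta/\epsilon^2$ exceed a polylogarithmic threshold. The first term is necessary even with a gradient oracle and unlimited reuse of components.
3. Under the same conditions, we obtain matching bounds for both oracles and every moment order $q>1$. The third moment separates the cases in which gradients always save a factor $d$ from those in which they need not.

**Table 1:** Optimal query complexities up to logarithmic factors, in the worst case over $n$ and the constraint set. Here $G=\sigma=\Delta=1$, $\mathrm{polylog}(1/\epsilon)\le d\le\epsilon^{-2}$, and $\kappa=q/(q-1)$ for $q<3$.

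| Moment | Gradients | Function values |
|---|---|---|
| $1<q<2$ | $\epsilon^{-2-\kappa}$ | $\epsilon^{-2-\kappa}+d^{5/4}\epsilon^{-7/2}$ |
| $q=2$ | $\epsilon^{-4}$ | $\epsilon^{-4}+d^{5/4}\epsilon^{-7/2}$ (previous upper bound: $d\epsilon^{-4}$) |
| $2<q<3$ | $d^{1-\kappa/2}\epsilon^{-2-\kappa}$ | $d^{1-\kappa/2}\epsilon^{-2-\kappa}+d^{5/4}\epsilon^{-7/2}$ |
| $3\le q\le\infty$ | $d^{1/4}\epsilon^{-7/2}$ | $d^{5/4}\epsilon^{-7/2}$ |

## 2. Related Work

**Reductions and variance reduction.** Allen-Zhu and Hazan (2016), Chen et al. (2018) and Davis and Grimmer (2019) solve a sequence of quadratically regularized problems. Gu et al. (2021) developed such reductions for ZO algorithms. Our control variates descend from SVRG (Johnson and Zhang, 2013), and their dyadic hierarchy is related to nested variance reduction (Zhou et al., 2018). Condat and Richtárik (2025) show that weak convexity helps variance reduction for smooth components. Sampling in proportion to gradient norms is also an established idea (Zhao and Zhang, 2015). We use the fact that a ZO algorithm can estimate these norms much more cheaply than the gradients.

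**Zeroth-order optimization.** Duchi et al. (2015) and Shamir (2017) established the linear dimension dependence for convex problems with two-point feedback. Our use of two smoothing radii follows the former paper. Pougkakiotis and Kalogerias (2022) treat weakly convex problems, with complexity $\epsilon^{-4}$ times a power of $d$. For general Lipschitz losses and Goldstein stationarity, Kornowski and Shamir (2023) obtain linear dependence on $d$, and Zhang et al. (2026) prove a joint lower bound in dimension and accuracy on balls. These last two papers do not assume weakly convex components.

**Online learning.** Regret of order $\sqrt d$ on the Euclidean ball was recently obtained for online inverse optimization and for small losses (Gupta et al., 2026; Sakaue, 2026). Lemma 4 is a bound of this type that also allows occasional large vectors. Lemma 3 combines PAC-Bayesian chaining (Audibert and Bousquet, 2007) with a self-normalized inequality of the kind used by Bercu and Touati (2008). We prove both lemmas.

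**Lower bounds.** In high dimension, $\epsilon^{-4}$ first-order queries are necessary for a single weakly convex function (Li and Pan, 2026; Liu, 2026). We follow Carmon et al. (2020) in hiding successive directions, and Arjevani et al. (2023) in making informative samples rare. For smooth problems, $\epsilon^{-2}$ is now known to be optimal in fixed dimension (arXiv:2612.39689), and recursive constructions have been used for fixed-dimensional lower bounds (arXiv:2612.46252).

## 3. Preliminaries

We study
$$\min_{x\in X} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $X\subseteq\mathbb R^d$ is a known closed convex set with nonempty interior. The case $X=\mathbb R^d$ is allowed. The components are defined on $\Omega=\{x:\mathrm{dist}(x,X)<\delta\}$ for a known $\delta\in(0,\epsilon/\sigma]$.

A *value query* $(i,x)\in[n]\times\Omega$ returns $f_i(x)$. A *gradient query* also returns $\partial f_i(x)$. All norms are Euclidean, and $a_+=\max\{a,0\}$.

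### 3.1 Assumptions

**A 1** Each $f_i+\frac\sigma2\|\cdot\|^2$ is convex on $\Omega$.

**A 2** For a given $q\in(1,\infty]$, we have $\big(\frac1n\sum_i\|\nabla f_i(x)\|^q\big)^{1/q}\le G$ for almost every $x\in\Omega$. For $q=\infty$ the left side is a maximum.

**A 3** A point $x_0\in X$ with $f(x_0)-\inf_Xf\le\Delta$ is given.

Gu et al. (2021) call A1 *$\sigma$-strong non-convexity*. Assumption A2 is pointwise, so the set of large gradients may change with $x$.

**Definition 1 (Stationarity)** Let $\mathcal M(z)=\min_{x\in X}\{f(x)+\sigma\|x-z\|^2\}$, and let $\mathrm{prox}_f(z)$ be the minimizer. A point $z$ is $\epsilon$-stationary if $\nabla\mathcal M(z)=2\sigma(z-\mathrm{prox}_f(z))$ has norm at most $\epsilon$.

We write
$$\Gamma=\frac G\epsilon,\qquad S=\frac{\sigma\Delta}{\epsilon^2},\qquad \bar d=\min\{d,\Gamma^2\},\qquad \kappa=\max\Big\{\frac q{q-1},\frac32\Big\},\qquad \mathcal C_q=\Gamma^\kappa\,\bar d^{\,(1-\kappa/2)_+}.$$
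Thus $\mathcal C_2=\Gamma^2$, and $\mathcal C_q=\mathcal C_3=\bar d^{1/4}\Gamma^{3/2}$ for $q\ge3$. We assume $\Gamma,S\ge1$.

Let $\Lambda=\lceil c_q\log(2d\Gamma S)\rceil$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants and powers of $\Lambda$ that depend only on $q$. Every sample size, threshold and instance size below is at most $(\Lambda d\Gamma S)^{O_q(1)}$, with an exponent independent of $c_q$. We can therefore take $c_q$ so large that $\Lambda$ exceeds any required absolute constant, and any required constant multiple of the logarithms of these quantities. The letter $C$ denotes absolute constants.

For the algorithms and their analysis, we replace $f_i(x)$ by $\frac\sigma{\epsilon^2}f_i(\frac\epsilon\sigma x)$. Then
$$\sigma=\epsilon=1,\qquad G=\Gamma,\qquad\Delta=S.$$
There we also assume $q\le3$, since A2 for a larger $q$ implies A2 for $q=3$.

### 3.2 ZO Gradient Estimation

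Let $\omega=(i,u)$ be uniform on $[n]\times[-1,1]^d$. Define
$$f_\omega(x)=f_i(x+\mu u),\qquad f_\mu=\mathbb Ef_\omega,\qquad \mu=\frac1{\sqrt d}\min\Big\{\frac\delta2,\frac1{512G}\Big\}.$$
For $y',y\in X$, we wish to estimate $Y=\nabla f_\omega(y')-\nabla f_\omega(y)$, which exists almost surely. We approximate $\langle Y,v\rangle$ by
$$\mathsf d(v)=\frac{f_\omega(y'+\mu'v)-f_\omega(y')-f_\omega(y+\mu'v)+f_\omega(y)}{\mu'},$$
where $\mu'$ is given in Section 5.4. Let $\mathrm{clip}(v,c)$ be the projection of $v$ onto the centered ball of radius $c$.

**Algorithm 1** Screen$(y',y)$, with thresholds $1\le\tau\le M$

1. Draw $\omega$ and independent uniform vectors $v_1,\dots,v_\Lambda\in\{\pm1\}^d$.
2. Set $m=2\sum_{l}|\mathsf d(v_l)|$ and $\pi=\min\{1,m/\tau\}$.
3. With probability $1-\pi$, return $\hat Y=0$.
4. Otherwise evaluate $\mathsf d$ on the $d$ coordinate vectors to form $Y^{\rm fd}$. Return $\hat Y=\pi^{-1}\mathrm{clip}(Y^{\rm fd},\min\{m,M\})$.

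Screen$(y')$ denotes the same procedure with all terms involving $y$ omitted. With a gradient oracle, two queries give $Y$, and we use $\mathsf d(v)=\langle Y,v\rangle$.

## 4. A Multilevel Reduction Framework for Weakly Convex Problems

### 4.1 Anchors and the Halving Property

The function $F=f_\mu+\|\cdot\|^2$ is $1$-strongly convex. Write
$$D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad D(x,\nu)=\mathbb E_{y\sim\nu}D(x,y).$$

For non-smooth functions, a single snapshot point can be a poor control variate. We use a distribution of points instead.

**Definition 2 (Anchor)** An anchor $A=(\nu,g)$ consists of a finitely supported distribution $\nu$ on $X$ and a vector $g$. Its error is $e_A=\mathbb E_{y\sim\nu}\nabla f_\mu(y)-g$. For a center $z$, let
$$\Phi_{A,z}(x)=f_\mu(x)+\|x-z\|^2-\langle e_A,x\rangle .$$
Let $x_{A,z}$ minimize $\Phi_{A,z}$ over $X$, and put $E_{A,z}=\Phi_{A,z}-\Phi_{A,z}(x_{A,z})$. The anchor is *$\rho$-good at $z$* if
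$$D(x,\nu)\le8E_{A,z}(x)+\rho^2\qquad\text{for all }x\in X.$$

The function $\Phi_{A,z}$ is the stage objective seen by an algorithm that uses $A$ as its control variate. The error $e_A$ may be much larger than the target accuracy, provided that it barely moves the minimizer. Taking $x=x_{A,z}$ shows that the mean $\bar y$ of $\nu$ satisfies
$$\|\bar y-x_{A,z}\|\le\sqrt2\,\rho\tag{1}$$
whenever $A$ is $\rho$-good at $z$.

The next definition plays the role of the objective-decrease property of Gu et al. (2021). Its guarantee also covers nearby future centers.

**Definition 3 (Halving property)** Routines Init and Refine have the halving property if each statement below holds with probability at least $1-e^{-\Lambda/2}$, for every $z\in X$.

- Init$(z)$ returns an anchor $A$ supported on $\{z\}$ with $\|e_A\|\le1/\Lambda$.
- Suppose $\frac1{16}\le\rho\le4G$, $\|e_A\|\le G$, and $A$ is $\rho$-good at $z$. Then $A'=\mathrm{Refine}(A,z,\rho)$ satisfies $\|e_{A'}-e_A\|\le G/\Lambda$. Moreover, simultaneously for all $z'$ with $\|z'-z\|\le\rho/16$,
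$$A'\text{ is }\tfrac\rho2\text{-good at }z',\qquad\|x_{A',z'}-x_{A,z'}\|\le1/\Lambda.$$

### 4.2 MultiRdct: Sharing Work Between Stages

Let $\rho_k=2^k/32$, and choose $H$ with $\rho_H\in[2G,4G)$.

**Algorithm 2** *MultiRdct*

Set $z_0=x_0$. For $s=0,1,\dots,\lfloor1024S\rfloor$:

1. If $2^H$ divides $s$, set $A_H=\mathrm{Init}(z_s)$.
2. For $k=H-1,\dots,0$: if $2^k$ divides $s$, set $A_k=\mathrm{Refine}(A_{k+1},z_s,\rho_{k+1})$.
3. Let $\bar y_s$ be the mean of the distribution in $A_0$, and set $\hat g_s=2(z_s-\bar y_s)$.
4. If $\|\hat g_s\|\le3/4$, output $z_s$. Otherwise set $z_{s+1}=z_s-\hat g_s/(256\|\hat g_s\|)$.

**Theorem 1** *Suppose A1–A3 hold and Init and Refine have the halving property. With probability at least $0.99$, Algorithm 2 outputs an $\epsilon$-stationary point. It builds $A_k$ at most $1+32S/\rho_k$ times.*

The proof is in Appendix A.

## 5. Application to Zeroth-Order Algorithms and Optimality

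### 5.1 A Zeroth-Order Halving Routine

At scale $\rho$, set
$$\alpha=\frac1{\Lambda^3\rho^2},\quad \theta=\Lambda^{12}\min\{\sqrt d\rho^2,G\},\quad M=(\Lambda^{12}G)^\kappa\theta^{(2-\kappa)_+},\quad \tau=\frac M\theta,\quad T=\lceil\Lambda^9M\rceil.\tag{2}$$

**Algorithm 3** Refine$((\nu,g),z,\rho)$

1. Let $\bar y$ be the mean of $\nu$, and let $\mathcal K=\{x\in X:\|x-\bar y\|\le3\rho\}$.
2. For $t=1,\dots,T$, let $x_t$ be the mean of the density on $\mathcal K$ proportional to
$$\exp\Big(-\frac{d\|x-\bar y\|^2}{18\rho^2}+\frac d{12\rho M}\sum_{j<t}\big(\langle V_j,x_j-x\rangle-\alpha|\langle V_j,x_j-x\rangle|\big)\Big).$$
Draw $y_t\sim\nu$ and set $V_t=\mathrm{Screen}(x_t,y_t)+g+2(x_t-z)$.
3. Let $\nu'$ be uniform on $x_1,\dots,x_T$.
4. Let $g'$ be $g$ plus the average of $T$ independent outputs of Screen$(y',y)$, each with fresh $y'\sim\nu'$ and $y\sim\nu$. Return $(\nu',g')$.

Init$(z)$ returns the point mass at $z$ together with the average of $T$ outputs of Screen$(z)$. It uses (2) with $\rho=\rho_H$.

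**Theorem 2** *Under A1 and A2, these routines have the halving property. Put $\theta_\rho=\min\{\sqrt d\rho^2,G\}$. A call at scale $\rho$ uses*
$$\tilde O\big(G^\kappa\theta_\rho^{(2-\kappa)_+}+dG\theta_\rho\big)$$
*value queries in expectation. Alternatively, it uses $\tilde O\big(G^\kappa\theta_\rho^{(2-\kappa)_+}\big)$ gradient queries.*

The proof is in Appendices B and C.

### 5.2 Applying the Reduction

**Theorem 3 (Upper bounds)** *Suppose A1–A3 hold and $\Gamma,S\ge1$. For every $n$ and $X$, an $\epsilon$-stationary point can be found with probability at least $0.9$ using*
$$\tilde O\big(d\Gamma^2+S(\mathcal C_q+d\,\mathcal C_3)\big)\ \text{value queries},\qquad\text{or}\qquad\tilde O\big(\Gamma^2+S\,\mathcal C_q\big)\ \text{gradient queries}.$$

**Proof** By Theorem 1, we must sum the cost in Theorem 2 over $O(\Lambda)$ scales $\rho\ge1/16$, with multiplicities $O(1+S/\rho)$.

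Since $\theta_\rho\le G$, one call at each scale costs $\tilde O(G^{\max\{\kappa,2\}}+dG^2)$ values in total. Also $G^{\max\{\kappa,2\}}\le G^2+\mathcal C_q$.

For the remaining calls, use $\theta_\rho\le\min\{C\sqrt{\bar d}\rho^2,G\}$ and $(2-\kappa)_+\le1/2$. These give
$$\frac{G^\kappa\theta_\rho^{(2-\kappa)_+}}\rho\le C\,\mathcal C_q,\qquad\frac{G\theta_\rho}\rho\le C\bar d^{1/4}G^{3/2}=C\,\mathcal C_3.$$
Stop the algorithm at $100$ times the resulting bound on its expected cost. By Markov's inequality, this adds at most $0.01$ to the failure probability. With gradient queries, the term $dG\theta_\rho$ is absent. ∎

The following consequence separates $n$ from $d$ in the cost per stage, without any smoothness assumption.

**Corollary 1** *Under the assumptions of Theorem 3, let $q=2$ and $\epsilon\ge G/\sqrt n$. Then $\tilde O\big(nd+(n+d^5)\sigma\Delta/\epsilon^2\big)$ function values suffice.*

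Indeed, $\Gamma^2\le n$ and $d\,\mathcal C_3\le n^{3/4}d^{5/4}\le n+d^5$.

**Remark 1** The initial cost $nd$ cannot be dropped in general. Take $f_i(x)=\frac12\|x\|^2-\langle\xi_i,x\rangle$ with independent $\xi_i\sim N(0,\frac ndI)$ and large $d$. By Lemma 7 with a large constant $\Lambda$, an algorithm using at most $nd/\Lambda^2$ values outputs a point with $f\ge-1/32$, with probability close to one. With probability close to one we also have $\min f\le-1/8$, while $f(0)=0$. Halving the gap therefore takes $\Omega(nd)$ values at condition number one.

In particular, the $O((n+d)\log(1/\epsilon))$ bound in Corollary 3 of Gu et al. (2021) cannot hold in general. Its proof treats a snapshot estimate as conditionally unbiased while reusing it throughout an epoch. We do not use that bound.

### 5.3 Lower Bounds

**Theorem 4 (Lower bounds)** *Let $q\in(1,\infty]$ and $\min\{d,\Gamma,S\}\ge\Lambda^{20}$. Suppose a randomized algorithm finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying A1–A3, for all $n$ and $X$. In the worst case it needs*
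$$\tilde\Omega\big(d\Gamma^2+S(\mathcal C_q+d\,\mathcal C_3)\big)$$
*queries to a value oracle, and $\tilde\Omega(\Gamma^2+S\,\mathcal C_q)$ queries to a gradient oracle. In the hard instances, $X$ is the product of two balls and a Euclidean space.*

The proof is in Appendix D. Let $\mathsf Q^0$ and $\mathsf Q^1$ denote the worst-case value and gradient complexities. Comparing Theorems 3 and 4 gives the following.

**Corollary 2** *Suppose $\min\{d,\Gamma,S\}\ge\Lambda^{20}$.*

1. *If $q\ge3$, then $\mathsf Q^0=\tilde\Theta(d\,\mathsf Q^1)$.*
2. *If $q<3$, $d^{5/4}\le\Gamma^{\kappa-3/2}$ and $d\le S\Gamma^{\kappa-2}$, then $\mathsf Q^0=\tilde\Theta(\mathsf Q^1)$.*

*In particular, for $q=2$ and $d\le\min\{\Gamma^{2/5},S\}$, both complexities are $\tilde\Theta(G^2\sigma\Delta/\epsilon^4)$.*

### 5.4 The Choice of the Smoothing Parameters

By A2, $f$ is $G$-Lipschitz. Hence $f_\mu$ is $G$-Lipschitz and $|f_\mu-f|\le1/512$. Shifting the smoothing cube by $v$ changes its uniform distribution by at most $\sqrt d\|v\|/(2\mu)$ in total variation. Thus $\nabla f_\mu$ is Lipschitz with constant $L_\mu=G\sqrt d/\mu$. We set
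$$\mu'=\min\Big\{\frac\mu2,\ \frac1{2\Lambda d(L_\mu+2)M^3}\Big\}.$$
All queries then lie in $\Omega$, and both radii are inverse polynomial in $d,\Gamma,S$ and $1/\delta$. The constant $L_\mu$ does not enter the query count.

## 6. Conclusion

For weakly convex sums, the extra factor $d$ of zeroth-order optimization applies to reading gradients and not to finding the components worth reading. Once reading is shared among stages, finding can dominate, and function values then match gradients.

Several restrictions remain. Our algorithm uses exact values and evaluates some components at $O(d)$ points, so it is not a two-point method. It computes means of explicit log-concave densities, and we make no claim about practical running time. Our lower bounds use a constraint set and a suitably large $n$. They do not settle the unconstrained problem or the dependence on small $n$.

## Appendix

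Appendix A proves Theorem 1. Appendix B contains four auxiliary lemmas. Appendix C proves Theorem 2. Appendix D proves Theorem 4.

## Appendix A. Proof of MultiRdct

For $b\in\mathbb R^d$, let $x_b$ minimize $F-\langle b,\cdot\rangle$ over $X$, and let $E_b$ be the corresponding objective gap. Then $E_{A,z}=E_{2z+e_A}$. Strong convexity gives $E_b(x)\ge\frac12\|x-x_b\|^2$ on $X$, and $\|x_b-x_{b'}\|\le\|b-b'\|$. We also have
$$E_b(x)\le2E_{b'}(x)+\|b-b'\|^2\qquad(x\in X).\tag{3}$$
To see this, write
$$E_b(x)=E_{b'}(x)-E_{b'}(x_b)-\langle b-b',x-x_{b'}\rangle+\langle b-b',x_b-x_{b'}\rangle$$
and apply Young's inequality to both inner products.

**Proof of Theorem 1** Each $z_{s+1}$ lies on the segment from $z_s$ to $\bar y_s$, so all centers belong to $X$. There are $O(\Lambda S)$ calls. With probability at least $0.99$, every call whose hypotheses hold meets its guarantee. We work on this event.

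While $A_k$ is in use, the center stays within $2^k/256=\rho_k/8$ of the point where $A_k$ was built.

Suppose $A_H$ was built at $z$ with vector $g$, and the current center is $z'$. Then $\|g\|\le3G/2$. Since $D(\cdot,z)=E_{\nabla F(z)}$, inequality (3) gives
$$D(x,z)\le2E_{A_H,z'}(x)+\|g+2(z-z')\|^2\le2E_{A_H,z'}(x)+\rho_H^2.$$
So $A_H$ is $\rho_H$-good throughout its use.

Whenever $A_{k+1}$ is rebuilt, so is $A_k$. Also $\rho_k/8=\rho_{k+1}/16$. Downward induction with Definition 3 therefore shows that each $A_k$ is $\rho_k$-good throughout its use, and that $\|e_{A_k}\|\le(H+1)G/\Lambda\le G$. Adding the displacements of the minimizers and using (1), we obtain
$$\|\bar y_s-\mathrm{prox}_{f_\mu}(z_s)\|\le\frac{\sqrt2}{32}+\frac{H+1}\Lambda\le\frac1{16}.$$

The proximal objectives of $f$ and $f_\mu$ are $1$-strongly convex and differ by at most $1/512$. Their minimizers are thus within $\sqrt{2/512}=1/16$ of each other. Hence $\|\hat g_s-\nabla\mathcal M(z_s)\|\le1/4$, and any output is $1$-stationary.

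If stage $s$ does not stop, then $\langle\nabla\mathcal M(z_s),\hat g_s/\|\hat g_s\|\rangle\ge1/2$. The inequality
$$\mathcal M(z')\le\mathcal M(z)+\langle\nabla\mathcal M(z),z'-z\rangle+\|z'-z\|^2$$
shows that $\mathcal M$ decreases by at least $1/512-1/256^2\ge1/1024$. Since $\mathcal M(x_0)-\inf\mathcal M\le S$, the algorithm stops within its allotted stages. The number of builds follows from the schedule. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1** *For $x,x',y,y'\in X$ and $Y=\nabla f_\omega(y')-\nabla f_\omega(y)$,*
$$\mathbb E|\langle Y,x-x'\rangle|\le D(x,y)+D(x',y)+D(x,y')+D(x',y').$$

**Proof** Let $R(x,y)=f_\omega(x)-f_\omega(y)-\langle\nabla f_\omega(y),x-y\rangle$. By A1, $R(x,y)\ge-\frac12\|x-y\|^2$. Thus $|R(x,y)|\le R(x,y)+\|x-y\|^2$, and
$$\mathbb E|R(x,y)|\le D(x,y).\tag{4}$$
Now use $\langle Y,x-x'\rangle=R(x,y)-R(x',y)-R(x,y')+R(x',y')$. ∎

**Lemma 2** *Let $G_1=\Lambda^2G$. Both versions of Screen satisfy:*

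- *(a) $\|\hat Y\|\le M$ and $\mathbb E\|\hat Y\|\le G_1$.*
- *(b) $\|\mathbb E\hat Y-\mathbb EY\|\le G_1^qM^{1-q}$.*
- *(c) $\mathbb E|\langle\hat Y,v\rangle|\le\mathbb E|\langle Y,v\rangle|+M^{-3}\|v\|$ for all $v$.*
- *(d) $\mathbb E\big[\|\hat Y\|^2\mathbf 1\{\|\hat Y\|>\tau\}\big]\le G_1^q\max\{\tau^{2-q},M^{2-q}\}$.*
- *(e) The expected number of value queries is at most $2\Lambda+2+2dG_1/\tau$.*

**Proof** Inequality (4) also holds at the perturbed points. It gives $\mathbb E|\mathsf d(v)-\langle Y,v\rangle|\le(L_\mu+2)\mu'\|v\|^2$. Put $m^\circ=2\sum_l|\langle Y,v_l\rangle|$. Our choice of $\mu'$ yields
$$\mathbb E\|Y^{\rm fd}-Y\|\le M^{-3},\qquad\mathbb E|m-m^\circ|\le M^{-3}.$$

Given $Y$, the variable $\langle Y,v_l\rangle$ has second moment $\|Y\|^2$ and fourth moment at most $3\|Y\|^4$. Since $\mathbb E\|Y\|^q\le(2G)^q$ and $q\le3$, we get $\mathbb E(m^\circ)^q\le(6\Lambda G)^q$. The Paley–Zygmund inequality gives $\Pr(m^\circ<\|Y\|\mid Y)\le(13/16)^\Lambda$. The map $t\mapsto\min\{t,M\}^q$ is $3M^2$-Lipschitz on $[0,\infty)$. Consequently,
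$$\mathbb Em\le G_1,\qquad\mathbb E\min\{m,M\}^q\le G_1^q.$$

If $m\le\tau$, then $\|\hat Y\|\le\tau$. Otherwise $\|\hat Y\|\le\min\{m,M\}$. Averaging over the last coin cancels the factor $\pi^{-1}$ in first moments, and clipping multiplies a vector by a number in $[0,1]$. These facts prove (a), (c), (d) and (e).

Finally, clipping is nonexpansive, so the bias is at most
$$2M^{-3}+\mathbb E(\|Y\|-M)_++\mathbb E(\|Y\|-m^\circ)_+\le2M^{-3}+(2G)^qM^{1-q}+2G(13/16)^\Lambda.$$
This proves (b). ∎

In the next two lemmas, $\ell_1,\dots,\ell_T$ are affine functions on $\mathbb R^d$, $\alpha\in(0,\frac12]$, and $\lceil\log_2T\rceil\le\Lambda/9$. For a fixed $W>0$, define
$$M_t=\max_{\|x\|\le1}|\ell_t(x)|,\qquad \tau_0=\frac{\alpha W}{\Lambda^2\sqrt d},\qquad H_t=M_t^2\,\mathbf 1\{M_t>\tau_0\}.$$
We assume $M_t\le W$. Note that $\|\nabla\ell_t\|\le M_t$.

**Lemma 3** *Suppose the $\ell_t$ are adapted to a filtration and $\mathbb E_{t-1}H_t\le W^2/T$. With probability at least $1-\Lambda e^{-\Lambda}$, we have $\sum_tH_t\le2\Lambda W^2$ and, for all $\|x\|\le1$,*
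$$\sum_t\mathbb E_{t-1}\big[\ell_t(x)-3\alpha|\ell_t(x)|\big]\le\sum_t\big[\ell_t(x)-\alpha|\ell_t(x)|\big]+\Lambda^5W.$$

**Proof** Since $H_t/W^2\in[0,1]$, we have $\mathbb E\exp(\sum_tH_t/W^2)\le e^{e-1}$. The first claim thus fails with probability at most $e^{-\Lambda}$.

Let $\varphi(r)=r-2\alpha|r|$, which is $2$-Lipschitz. It suffices to prove
$$\sum_t\big[\mathbb E_{t-1}\varphi(\ell_t(x))-\varphi(\ell_t(x))\big]\le\alpha\sum_t\big[|\ell_t(x)|+\mathbb E_{t-1}|\ell_t(x)|\big]+\Lambda^5W.\tag{5}$$

*Decomposition.* Let $j^*=\lceil\log_2T\rceil$, $s_j=2^{-j}$ and $\gamma_{t,j}=\Lambda s_jM_t$. For a standard Gaussian vector $\xi$, define
$$\varphi_{t,j}(x)=\varphi\big(\mathrm{sign}(\ell_t(x))(|\ell_t(x)|-\gamma_{t,j})_+\big),\qquad B_{t,j}(x)=\mathbb E_\xi\varphi_{t,j}(x+s_j\xi).$$
For $\|x\|\le1$, the Gaussian tail bound and Lipschitz continuity give
$$|B_{t,0}(x)|\le W/T,\qquad|B_{t,j^*}(x)-\varphi(\ell_t(x))|\le4\Lambda W/T.\tag{6}$$
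Fix $j\in\{1,\dots,j^*\}$ and put
$$\psi_t(x')=\varphi_{t,j}(x')-\mathbb E_\xi\varphi_{t,j-1}(x'+\sqrt3s_j\xi).$$
Then $B_{t,j}(x)-B_{t,j-1}(x)=\mathbb E_{x'}\psi_t(x')$, where $x'\sim N(x,s_j^2I)$.

*Second moments.* Everywhere, $|\psi_t|\le2(\gamma_{t,j}+\sqrt3s_jM_t)\le3\gamma_{t,j}$. If $|\ell_t(x)|\ge\gamma_{t,j}/2$, this gives $\psi_t^2\le18\gamma_{t,j}|\ell_t(x)|$. Otherwise the Gaussian tail bound gives $\mathbb E_{x'}|\psi_t|\le6s_jM_te^{-\Lambda^2/8}$. When $M_t>\tau_0$, we simply use $\psi_t^2\le9\gamma_{t,j}^2$. In all cases,
$$\mathbb E_{x'}\psi_t^2\le18\Lambda s_j\tau_0|\ell_t(x)|+9\Lambda^2s_j^2H_t+s_j^2W^2/T.\tag{7}$$

*Uniformity in $x$.* We have $e^{r-r^2/2}\le1+r+r^2/2$ for all real $r$. Hence, for fixed $x'$ and $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_t(\mathbb E_{t-1}\psi_t-\psi_t)-\frac{\lambda^2}2\sum_t(\psi_t^2+\mathbb E_{t-1}\psi_t^2)\Big)\le1.$$
Integrate over $x'$ with the prior $N(0,(s_j^2+1/d)I)$. By Markov's inequality, the integrated exponential is at most $e^\Lambda$ with probability at least $1-e^{-\Lambda}$.

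For $\|x\|\le1$, the relative entropy of $N(x,s_j^2I)$ with respect to this prior is at most
$$\frac d2\log\Big(1+\frac1{ds_j^2}\Big)\le I_j:=\min\{\sqrt d/s_j,\ 1/s_j^2\}.$$
Take $\lambda=I_j/W$, and note that $I_j\ge1$. The Donsker–Varadhan inequality and (7) give, for all $\|x\|\le1$,
$$\sum_t\mathbb E_{x'}(\mathbb E_{t-1}\psi_t-\psi_t)\le\frac{9\alpha}\Lambda\sum_t\big[|\ell_t(x)|+\mathbb E_{t-1}|\ell_t(x)|\big]+\frac{9\Lambda^2}{2W}\sum_t(H_t+\mathbb E_{t-1}H_t)+(\Lambda+2)W.$$
Sum over the at most $\Lambda/9$ values of $j$. Together with the first claim and (6), this proves (5). ∎

**Lemma 4** *Let $\mathcal K$ be a convex body in the unit ball. Suppose $\ell_t(x)=\langle V_t,x_t-x\rangle$, where $x_t$ is the mean of the density on $\mathcal K$ proportional to*
$$\exp\Big(-\frac d2\|x\|^2+\frac dW\sum_{j<t}(\ell_j(x)-\alpha|\ell_j(x)|)\Big).$$
*Then, for all $x\in\mathcal K$,*
$$\sum_t(\ell_t(x)-\alpha|\ell_t(x)|)\le(5+\log T)W+\frac1{2W}\sum_tH_t.$$

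**Proof** We use two classical facts.

- Under a density proportional to $e^{-d\|x\|^2/2}$ times a log-concave function, $\langle v,x\rangle$ has variance at most $\|v\|^2/d$ (Brascamp and Lieb, 1976).
- A centered log-concave real variable $Z$ satisfies $(\mathbb E|Z|^p)^{1/p}\le Cp\,\mathbb E|Z|$ for $p\ge1$ (Borell, 1974).

Let $\mathcal Z_t$ be the normalizing integral at time $t$. Let $Z=\frac dW\ell_t(x)$, with $x$ drawn from the current density. Then $Z$ is centered and log-concave, and $\mathcal Z_{t+1}/\mathcal Z_t=\mathbb Ee^{Z-\alpha|Z|}$.

The first fact applies to all linear tilts of the density. It therefore gives $\log\mathbb Ee^Z\le dM_t^2/(2W^2)$.

If $M_t\le\tau_0$, it also gives $\mathbb E|Z|\le\alpha/\Lambda^2$. Expanding the exponential and using the second fact, we then get
$$\mathbb Ee^{Z-\alpha|Z|}\le1-\alpha\mathbb E|Z|+C(\mathbb E|Z|)^2\le1.$$
Combining the two cases,
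$$\log\frac{\mathcal Z_{T+1}}{\mathrm{vol}\,\mathcal K}\le\frac d{2W^2}\sum_tH_t.$$

On $(1-1/T)x+\mathcal K/T$, the function $\sum_t(\ell_t-\alpha|\ell_t|)$ is within $4W$ of its value at $x$. Integrating over this set gives
$$\log\frac{\mathcal Z_{T+1}}{\mathrm{vol}\,\mathcal K}\ge-d\log T-\frac d2-4d+\frac dW\sum_t(\ell_t(x)-\alpha|\ell_t(x)|).$$
Comparing the two bounds proves the lemma. ∎

## Appendix C. Proof of the Halving Routine

**Proof of Theorem 2** There are at most $2T$ calls to Screen. The query bounds follow from (2) and Lemma 2(e), since $T/\tau=\tilde O(\theta_\rho)$.

We now verify the halving property. Write $\Phi=\Phi_{A,z}$, $E=E_{A,z}$ and $x^*=x_{A,z}$.

*Step 1: the hypotheses of Lemmas 3 and 4.* From (2), we have $1\le\theta\le\Lambda^{12}G\le\tau$ and $M^{q-1}=(\Lambda^{12}G)^q\theta^{(q-2)_+}$. Thus the bias in Lemma 2(b) is at most $\Lambda^{-10}$, and the bound in Lemma 2(d) is at most $M\Lambda^{-10}$.

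Since $\Phi(x^*)\le\Phi(z)$, we have $\|x^*-z\|\le G+\|e_A\|\le2G$. Also $\|g\|\le2G$. By (1) and $\rho\le4G$, the vector $c_t=g+2(x_t-z)$ satisfies $\|c_t\|\le42G\le G_1\le\tau$.

Map the ball of radius $3\rho$ about $\bar y$ to the unit ball, and take $W=4M$. Step 2 of Algorithm 3 is then the procedure of Lemma 4. Writing $V_t=\hat Y_t+c_t$, we have
$$M_t\le2\|V_t\|\le4\max\{\tau,\|\hat Y_t\|\}\le W.$$
The event $\|\hat Y_t\|>\tau$ contributes at most $16M\Lambda^{-10}$ to $\mathbb E_{t-1}H_t$. On its complement $M_t\le4\tau$, and there are two cases.

- If $\theta=\Lambda^{12}\sqrt d\rho^2$, then $4\tau\le\tau_0$, so the contribution is zero.
- If $\theta=\Lambda^{12}G$, the contribution is at most $4\tau\,\mathbb E_{t-1}M_t\le16\tau G_1=16M\Lambda^{-10}$.

Hence $\mathbb E_{t-1}H_t\le W^2/T$. The same check, with $c_t=0$, applies to the functions $\langle\hat Y_t,\cdot\rangle$ in Step 4 of Algorithm 3 and in Init. The two applications of Lemma 3 in Refine fail with total probability at most $2\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$.

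*Step 2: the new distribution.* Let $Y_t$ be the exact gradient difference underlying $\hat Y_t$. Then $\mathbb E_{t-1}(Y_t+c_t)=\nabla\Phi(x_t)$. We have $2\Lambda^5W/T\le8\Lambda^{-4}$. Lemmas 3 and 4, followed by Lemma 2(b,c), therefore give for all $x\in\mathcal K$
$$\frac1T\sum_t\langle\nabla\Phi(x_t),x_t-x\rangle\le\frac{3\alpha}T\sum_t\mathbb E_{t-1}|\langle Y_t+c_t,x_t-x\rangle|+\Lambda^{-3}\rho.\tag{8}$$
The summand on the left equals $D(x,x_t)+E(x_t)-E(x)$. By Lemma 1 and the goodness of $A$,
$$\begin{aligned}\mathbb E_{t-1}|\langle Y_t+c_t,x_t-x\rangle|&\le|\langle\nabla\Phi(x_t),x_t-x\rangle|+2\mathbb E_{t-1}|\langle Y_t,x_t-x\rangle|\\&\le3D(x,x_t)+17E(x_t)+17E(x)+4\rho^2.\end{aligned}$$
Insert this in (8), and use $\alpha\le256\Lambda^{-3}$ and $\rho\ge1/16$. The terms $E(x_t)$ remain on the left with a positive coefficient and can be dropped. We obtain
$$D(x,\nu')\le\tfrac43E(x)+\rho^2/16\qquad(x\in\mathcal K).$$

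By (1), $\mathcal K$ contains every point of $X$ within $\rho$ of $x^*$. To treat the other points, note that $a(x)=D(x,\nu')-E(x)$ is affine and $a(x^*)\ge0$. For $x\in X$ with $\lambda=\rho/\|x-x^*\|<1$, convexity of $E$ gives
$$\lambda a(x)\le a(x^*+\lambda(x-x^*))\le\lambda E(x)/3+\rho^2/16.$$
Thus $a(x)\le E(x)/3+\|x-x^*\|^2/16\le E(x)$. In all cases,
$$D(x,\nu')\le2E(x)+\rho^2/16\qquad(x\in X).\tag{9}$$

*Step 3: the new vector.* Condition on $\nu'$. Let $Y$ be the exact gradient difference with $y'\sim\nu'$ and $y\sim\nu$. Then $u=e_{A'}-e_A$ equals $\mathbb EY$ minus the average computed in Step 4 of Algorithm 3. Lemma 3, Lemma 2(b,c) and homogeneity give
$$\langle u,v\rangle\le3\alpha\,\mathbb E|\langle Y,v\rangle|+\Lambda^{-3}\|v\|\qquad\text{for all }v.\tag{10}$$
In particular, $\|u\|\le6\alpha G+\Lambda^{-3}\le G/\Lambda$. For Init, the same argument with $\rho_H\ge2G$ bounds the error by $3\alpha G+\Lambda^{-3}\le1/\Lambda$.

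*Step 4: nearby centers.* Let $\|z'-z\|\le\rho/16$, and write $E'=E_{A,z'}$ and $x'=x_{A,z'}$. By (3), $E\le2E'+\rho^2/64$. Goodness and (9) now give, on $X$,
$$D(\cdot,\nu)\le16E'+\tfrac98\rho^2,\qquad D(\cdot,\nu')\le4E'+\tfrac18\rho^2.\tag{11}$$
Lemma 1 yields $\mathbb E|\langle Y,x-x'\rangle|\le20E'(x)+3\rho^2$. Also $\|x-x'\|\le E'(x)+1/2$. By (10),
$$\langle u,x-x'\rangle\le\tfrac12E'(x)+10\Lambda^{-3}.$$
Since $\Phi_{A',z'}=\Phi_{A,z'}-\langle u,\cdot\rangle$, it follows that
$$E_{A',z'}(x)\ge E'(x)-\langle u,x-x'\rangle\ge\tfrac12E'(x)-10\Lambda^{-3}.$$
At $x=x_{A',z'}$ this gives $\|x_{A',z'}-x'\|^2\le40\Lambda^{-3}\le\Lambda^{-2}$. Combined with (11), it also gives
$$D(x,\nu')\le8E_{A',z'}(x)+80\Lambda^{-3}+\rho^2/8\le8E_{A',z'}(x)+\rho^2/4.$$
So $A'$ is $\rho/2$-good at $z'$. ∎

## Appendix D. Proof of the Lower Bounds

The notation of this appendix is independent of Appendices A–C.

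The instance contains $J$ *locks*. The key to each lock is an average of hidden Gaussian vectors. A binary counter advances only when it is pushed in the direction of the current key, and it then reveals the address of the next lock. Every nearly stationary point is correlated with the last key.

### D.1 The Instance

Fix integers $0\le K\le\Lambda-2$, $k,m\ge\Lambda^4$ and $h\ge1$, with $h=1$ or $k=m$. Set
$$J=2^K,\quad n=kh,\quad\beta=100\Lambda,\quad B=\Lambda^3(1+\sqrt{k/m}),\quad r=\Lambda^2\sqrt B,\quad\ell_l=2^lr.$$
The variable is $x=(w,y,z_1,\dots,z_K)\in(\mathbb R^m)^{K+2}$. Any further coordinates are unused. Let $X=\{\|w\|\le10,\ \|y\|\le1\}$ and $\delta\le1/100$.

**Random data.** Components are indexed by $(a,b)\in[k]\times[h]$. For each lock $j\in\{0,\dots,J-1\}$, independently draw:

- vectors $\xi_{a,j}\sim N(0,\frac kmI_m)$ for $a\in[k]$;
- uniform indices $b_{a,j}\in[h]$ for $a\in[k]$;
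- a uniform unit vector $c_j$, except that $c_0$ is a fixed unit vector.

The component $(a,b_{a,j})$ is a *carrier* of lock $j$. Put
$$v_j=\frac1k\sum_a\xi_{a,j},\qquad\hat v_j=\frac{v_j}{\|v_j\|},\qquad t_j(e)=\langle\hat v_j,e\rangle-\tfrac12\|e\|.$$
The function $t_j$ is concave. Away from the origin, $\|\nabla t_j\|\in[\frac12,\frac32]$.

**Scalar functions.** Choose $C^2$ functions whose first two derivatives are bounded by absolute constants, as follows.

- $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\psi_l$ vanishes on $(-\infty,1]$ and is constant on $[\ell_l+1,\infty)$. It has $0\le\psi_l'\le1$, with $\psi_l'=1$ on $[2,\ell_l]$. Thus $0\le\psi_l\le\ell_l$.
- $\phi$ is convex, vanishes on $(-\infty,0.8]$, and has $\phi'=1$ on $[0.9,\infty)$.

**The counter.** Take a complete binary tree with leaves $0,\dots,J-1$. *Node $j$* is the lowest common ancestor of leaves $j$ and $j+1$, and $l(j)$ is its height. Give the leaves positions $p_0=0$ and $p_{j+1}=p_j+\ell_{l(j)}$. The leaves below a node of height $l$ span an interval of length $l\ell_l$.

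At leaf $j$, set $P=U=p_j$. At node $j$ of height $l$, with children $L$ and $R$, put $t=t_j(z_l)$ and $\chi=\vartheta(t/\ell_l)$, and define
$$P=(1-\chi)P_L+\chi P_R,\qquad U=\psi_l(t)+(1-\chi)U_L+\chi U_R.$$
Since $\sum_{l'<l}\ell_{l'}\le\ell_l$, we have
$$0\le P_R-P_L\le l\ell_l,\qquad0\le U_R-U_L\le(l+1)\ell_l.\tag{12}$$
From now on, $P(z)$ and $U(z)$ denote the functions at the root. Thus $P$ is the mean final position of a walk that turns right at each node with probability $\chi$.

**The components.** Let $\lambda_j(p)=1-\vartheta(|p-p_j|/r)$ and $\gamma(p)=\sum_j\lambda_j(p)c_j$. At most one $\lambda_j(p)$ is nonzero. For $i=(a,b)$, define
$$\Psi_i(p,w,y)=B\|y-\gamma(p)\|-B\sum_j\phi(\lambda_j(p))+hB\max_{j:\,b_{a,j}=b}\phi\Big(\langle c_j,y\rangle-\frac\beta B\langle\xi_{a,j},w\rangle\Big),$$
$$f_i(x)=\sum_l\|z_l-w\|-4U(z)+\Psi_i(P(z),w,y).$$
An empty maximum is zero. Write $\Psi=\frac1n\sum_i\Psi_i$, and start from $x_0=(0,c_0,0)$.

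Call the data *regular* if the following hold.

- (R1) $\|\xi_{a,j}\|\le2\sqrt k$, $\|v_j\|\in[\frac12,2]$, and $|\langle c_j,c_{j'}\rangle|\le0.01$ for $j\ne j'$.
- (R2) $|\langle\xi_{a,j'},\hat v_j\rangle|\le B/\Lambda^2$ for all $a,j,j'$.
- (R3) For every unit vector $e$, fewer than $m$ pairs $(a,j)$ have $|\langle\xi_{a,j},e\rangle|>B/\Lambda^2$.

The data are regular with probability at least $0.99$. Conditions (R1) and (R2) follow from Gaussian and spherical concentration. For $j=j'$ in (R2), use the independence of $\xi_{a,j}-v_j$ and $v_j$.

If (R3) fails, some $m$ of the vectors form a matrix of operator norm greater than $\Lambda\sqrt k$. For a fixed choice of vectors, this has probability at most $e^{-(\Lambda-2)^2m/2}$. There are at most $(kJ)^m$ choices.

We will repeatedly use the following implication on $\Omega$, where $\|w\|\le11$:
$$|\langle\xi,w\rangle|\le B\|w\|/\Lambda^2\quad\Longrightarrow\quad\tfrac\beta B|\langle\xi,w\rangle|\le0.05.\tag{13}$$

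### D.2 Regularity and Stationary Points

For regular data, let $p_j$ be a leaf position nearest to $p$. We claim that
$$\Psi(p,w,y)\ge-\beta\phi'(\lambda_j(p))\langle v_j,w\rangle,\qquad\Psi(p,0,\gamma(p))=0,\qquad\Psi(p_j,10\hat v_j,c_j)=-10\beta\|v_j\|.\tag{14}$$
For the inequality, keep only lock $j$ in the maxima and bound $\phi$ below by its tangent at $\lambda_j(p)$. The resulting term $B\phi'(\lambda_j(p))\langle c_j,y-\gamma(p)\rangle$ is absorbed by $B\|y-\gamma(p)\|$.

For the equalities, (R1), (R2) and (13) show that the other locks contribute zero. In the last equality, all arguments of lock $j$ are at least $0.95$, where $\phi$ is affine with slope one.

**Lemma 5** *For regular data, A1–A3 hold with*
$$\sigma'=\Lambda^2,\qquad G'=\Lambda^4\sqrt k\,h^{1-1/q},\qquad\Delta'=\Lambda^2(1+(J-1)r).$$

**Proof** Where $t_j>0$, we have $\|\nabla^2t_j\|\le1/(4t_j)$. At height $l$ this gives $\|\nabla\chi\|\le C/\ell_l$ and $\|\nabla^2\chi\|\le C/\ell_l^2$. The first two derivatives of $\psi_l(t_j)$ are bounded by $C$.

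By (12), passing from height $l-1$ to height $l$ adds at most $Cl$ to the gradient bounds for $P$ and $U$. It adds at most $Cl^2/\ell_l$ to the Hessian bound for $P$, and at most $C$ to that for $U$. Hence
$$\|\nabla P\|,\|\nabla U\|\le C\Lambda^2,\qquad\|\nabla^2P\|\le C/r,\qquad\|\nabla^2U\|\le C\Lambda.$$

Write $B\|y-\gamma(P)\|=\max_{\|e\|\le1}B\langle e,y-\gamma(P)\rangle$. Each function in this maximum has Hessian norm at most $CB\Lambda^4/r^2=C$. The same holds for $B\sum_j\phi(\lambda_j(P))$. Apart from $-4U$, the remaining terms of $f_i$ are convex. This proves A1.

The terms common to all components have gradient norm at most $CB\le C\Lambda^3\sqrt k$. The last term of $\Psi_i$ has gradient norm at most $h(B+2\beta\sqrt k)\le Ch\Lambda^3\sqrt k$. It vanishes near $x$ unless some lock carried by $i$ satisfies
$$\langle c_j,y\rangle\ge0.75\qquad\text{or}\qquad\tfrac\beta B|\langle\xi_{a,j},w\rangle|>0.05.$$
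By (R1) and $\|y\|\le1.01$, the first condition holds for at most one $j$. By (R3) and (13), the second holds for fewer than $m$ pairs. Thus at most $k+m$ components are affected. Since $k=m$ or $h=1$, they form a fraction at most $2/h$. This proves A2.

Finally, $f(x_0)=0$, and (14) gives $\Psi\ge-20\beta$ on $X$. Also $U\le(K+1)Jr$, with $U=0$ when $K=0$. This proves A3. ∎

**Lemma 6** *For regular data and envelope parameter $\sigma'$, the $w$-block of every $\frac14$-stationary point satisfies $t_{J-1}(w)>0$.*

**Proof** Let $x=(w,y,z)$ now denote the proximal point of the given point. It lies within distance $1$ of that point, and $t_{J-1}$ is $\frac32$-Lipschitz. It therefore suffices to prove $t_{J-1}(w)\ge4$.

There is $g\in\partial f(x)+N_X(x)$ with $\|g\|\le1/4$, where $N_X$ is the normal cone. The sum and chain rules give
$$g_{z_l}=e_l-4\nabla_{z_l}U+\eta\nabla_{z_l}P,\qquad g_w=-\sum_le_l+\pi_w,\qquad g_y=\pi_y.$$
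Here $e_l$ is a subgradient of the norm at $z_l-w$. The vector $(\eta,\pi_w,\pi_y)$ is a subgradient of $\Psi$ plus the indicator of the constraints, at $(p,w,y)$ with $p=P(z)$. In particular, $\|(\pi_w,\pi_y)\|\le\Lambda$.

The function $\Psi+\frac\varsigma2p^2$ is jointly convex for $\varsigma=CB/r^2=C\Lambda^{-4}$. The feasible set for $(w,y)$ has diameter at most $21$. So, for all feasible $(p',w',y')$,
$$\Psi(p',w',y')\ge\Psi(p,w,y)+\eta(p'-p)-\tfrac\varsigma2(p'-p)^2-21\Lambda.\tag{15}$$
Take $p'=p+\eta/\varsigma$ and $(w',y')=(0,\gamma(p'))$. By (14), $\eta^2\le C\Lambda^{-3}$. Hence $|\eta|K\sup\vartheta'\le1$.

Suppose the walk reaches node $j$, of height $l$, with probability one. Its ancestors and descendants use blocks other than $z_l$. With $t=t_j(z_l)$, we therefore have
$$g_{z_l}=e_l-\zeta\nabla t_j(z_l),\qquad\zeta=4\psi_l'(t)+\frac{\vartheta'(t/\ell_l)}{\ell_l}\big[4(U_R-U_L)-\eta(P_R-P_L)\big].$$
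The term $\zeta\nabla t_j$ is read as zero when $t<1$. There are three cases.

- If $t\in[2,\ell_l]$, then $\zeta\ge3$ by (12). This gives $\|g_{z_l}\|\ge1/2$, which is impossible.
- If $t>\ell_l$, the walk turns right with probability one.
- If $t<2$, the walk turns left with probability one, and $\zeta\ge0$.

In the last case we must also have $t_j(w)<2$. Otherwise $w\ne z_l$, and concavity of $t_j$ gives $\zeta\langle\nabla t_j(z_l),w-z_l\rangle\ge0$. Then $\langle g_{z_l},w-z_l\rangle\le-\|w-z_l\|$, contradicting $\|g\|\le1/4$.

By induction from the root, the walk ends at a single leaf $j$, so $p=p_j$. Apply (15) at $(p_j,10\hat v_j,c_j)$ and use (14). This gives
$$\beta\|v_j\|(10-\langle\hat v_j,w\rangle)\le21\Lambda.$$
Hence $\langle\hat v_j,w\rangle\ge9$ and $t_j(w)\ge4$. If $j<J-1$, the walk turned left at node $j$, which requires $t_j(w)<2$. Therefore $j=J-1$. ∎

### D.3 The Cost of Learning the Keys

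**Lemma 7** *Let $\Lambda$ be sufficiently large and $m\ge\Lambda^2$. Let $\xi_1,\dots,\xi_k\sim N(0,\frac kmI_m)$ be independent, with average $v$. Suppose a procedure makes at most $km/\Lambda^2$ adaptive measurements of the form $\langle\xi_a,w\rangle$ and outputs a vector $e$. Then $\Pr(\langle v,e\rangle>\|e\|/4)\le e^{-\Lambda}$.*

**Proof** Fix the internal randomness and let $N=\lfloor km/\Lambda^2\rfloor$. Orthogonalize each measurement direction against the earlier directions used for the same $\xi_a$.

Given the transcript, $v$ is Gaussian with covariance at most $I/m$ and mean $Z_N/\sqrt{km}$. Here $Z_s=\sum_{t\le s}g_te_t$, the $g_t$ are independent standard normal variables, and each $e_t$ is a predictable unit or zero vector.

For $0<c<1/2$, a Gaussian integral gives
$$\mathbb E_{s-1}e^{c\|Z_s\|^2}\le(1-2c)^{-1/2}\exp\Big(\frac c{1-2c}\|Z_{s-1}\|^2\Big).$$
Apply this with $c=1/(2N+2s)$ for $s=N,\dots,1$. The product telescopes, and $\mathbb Ee^{\|Z_N\|^2/(4N)}\le\sqrt2$.

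Thus the conditional mean has norm greater than $1/8$ with probability at most $\sqrt2e^{-\Lambda^2/256}$. The centered part of $v$ has inner product greater than $\|e\|/8$ with $e$ with probability at most $e^{-m/128}$. The sum of these is at most $e^{-\Lambda}$. ∎

**Lemma 8** *Let $N=\lfloor km/\Lambda^2\rfloor$ for value queries, and $N=\lfloor kh/\Lambda^3\rfloor$ for gradient queries. Every randomized algorithm with at most $JN$ queries fails to find a $\frac14$-stationary point, with probability at least $0.9$, on some regular instance.*

**Proof** Define $f_i^{(j)}$ by deleting all locks $j'>j$, including their terms $\lambda_{j'}$, and by setting $\chi$ and $\psi_l$ to zero at all nodes $j'\ge j$. Run the algorithm in a simulation with $J$ phases of $N$ queries. In phase $j$, answer according to $f_i^{(j)}$.

The answers through phase $j$ do not depend on later locks. They depend on $\xi_{a,j}$ only through queries made to its carrier in phase $j$. A value query makes at most one linear measurement of $\xi_{a,j}$. All gradient queries to one carrier can be answered using $m$ measurements.

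For gradient queries, we bound the number of distinct carriers found in phase $j$. At most $2N/h$ groups $a$ have $h/2$ or more of their indices tried. A query in any other group finds a new carrier with conditional probability at most $2/h$. By the exponential moment bound, the number of carriers found is at most
$$6N/h+\Lambda\le k/\Lambda^2,$$
except with probability $e^{-\Lambda}$. Outside this event, both oracles use at most $km/\Lambda^2$ measurements of lock $j$ during phase $j$.

Apply Lemma 7 to each prefix of each phase, stopping if the measurement budget is exceeded. For later locks, use independence and concentration. A union bound shows that, with probability at least $0.9$, the data are regular and the following hold.

1. Each query in phase $j$ has $t_{j'}(z_{l(j')})\le0$ for all nodes $j'\ge j$.
2. Each query in phase $j$ has $\langle c_{j'},y\rangle\le\|y\|/2$ and $|\langle\xi_{a,j'},w\rangle|\le B\|w\|/\Lambda^2$, for all $a$ and all $j'>j$.
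3. The output has $t_{J-1}(w)\le0$.

Here we used that $\langle v_j,e\rangle\le\|e\|/4$ and $\|v_j\|\ge1/2$ imply $t_j(e)\le0$.

By item 1, all nodes $j'\ge j$ are inactive near a query of phase $j$. Reaching leaf $j'+1$ requires a right turn at node $j'$. Hence $P\le p_j$ near the query, and $\lambda_{j'}(P)=0$ for $j'>j$. By item 2 and (13), later locks also contribute zero to the maxima there.

Thus $f_i=f_i^{(j)}$ near every query of phase $j$, and the simulated and true runs coincide. By item 3 and Lemma 6, the output is not $\frac14$-stationary. Averaging over the data gives the required instance. ∎

**Proof of Theorem 4** Rescaling values and variables changes $(\sigma',\frac14)$ to $(\sigma,\epsilon)$ and preserves $G/\epsilon$ and $\sigma\Delta/\epsilon^2$. The condition $\delta\le\epsilon/\sigma$ corresponds to $\delta\le1/(4\Lambda^2)$ before rescaling. By Lemma 5, the instance is admissible if
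$$4\Lambda^4\sqrt k\,h^{1-1/q}\le\Gamma,\qquad16\Lambda^4(1+(J-1)r)\le S,\qquad(K+2)m\le d.$$
Let $J$ be the largest power of two with $(J-1)r\le S/\Lambda^5$. Then the second condition holds, $K+2\le\Lambda$, and $J=\tilde\Omega(1+S/r)$. Each of the two choices below satisfies the other conditions and has $k,m\ge\Lambda^4$.

*The cost of reading.* Take $h=1$, $k=\lfloor\Gamma^2/\Lambda^{10}\rfloor$ and $m=\lfloor d/\Lambda\rfloor$. Then
$$r=\tilde O\big(1+(\Gamma^2/d)^{1/4}\big)=\tilde O(\Gamma^2/\mathcal C_3).$$
Lemma 8 gives a lower bound of $\tilde\Omega(d\Gamma^2+dS\,\mathcal C_3)$ value queries, and of $\tilde\Omega(\Gamma^2+S\,\mathcal C_3)$ gradient queries. This completes the case $q\ge3$.

*The cost of finding.* For $q<3$, take
$$k=m=\begin{cases}\Lambda^4,&q\le2,\\\lfloor\bar d/\Lambda^{10}\rfloor,&2<q<3,\end{cases}\qquad h=\Big\lfloor\Big(\frac\Gamma{\Lambda^5\sqrt m}\Big)^\kappa\Big\rfloor\ge1.$$
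Now $r=\tilde O(1)$. Lemma 8 gives a lower bound of $\tilde\Omega(Sm^{1-\kappa/2}\Gamma^\kappa)=\tilde\Omega(S\,\mathcal C_q)$ gradient queries. The same bound holds for value queries, since a gradient query includes the value.

Taking the larger of the two bounds for each oracle proves the theorem. ∎
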